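# Randomly Coloring Edges in a Fixed Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Color the edges of a simple graph one at a time, in an order fixed in advance, giving each edge a uniformly random color not yet used at its endpoints. We determine asymptotically how many colors this process needs when the maximum degree $\Delta$ is at least a large multiple of $\log n$.

Let $\alpha^*=1/(1-e^{-4\pi/\sqrt{27}})\approx1.0978$. If $\alpha>\alpha^*$ and the number of colors $k$ is at least $\alpha\Delta$ and at least $C(\alpha)\log n$, then for every graph and every order the process succeeds with probability $1-e^{-\Omega(k)}$. If $\alpha<\alpha^*$, $k\le\alpha\Delta$ and $\Delta$ is large, then it fails with high probability for some order on some bipartite graph with $\mathrm{poly}(\Delta)$ vertices.

The positive result rests on a Chernoff-type bound for functions of the entire run, proved by posterior analysis of a single edge.

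**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory; G.3 [Probability and Statistics].

**General Terms:** Algorithms, Theory.

**Keywords:** heat-bath rule, local uniformity, online edge coloring, posterior analysis, concentration inequalities.

## 1. INTRODUCTION

The heat-bath rule gives a vertex a uniformly random color among those its neighbors do not hold. Many analyses of it rely on *local uniformity*, introduced by Dyer and Frieze [7]: a vertex has about as many available colors as it would if nearby colors were independent. Hayes [10] proved a lower bound of this kind for girth at least five and degree $\Omega(\log n)$. His argument fixes the order of the updates first, and uses only a few counting properties of that order. He suggested that the approach should extend to graphs with short cycles.

The mixing problem behind that work has since been solved by spectral methods, with $(1+\epsilon)\Delta$ colors for girth five and large degree [5], and in polynomial time with $\Delta+2$ colors for all graphs [14]. Those proofs do not describe what the rule does under a prescribed order, far from equilibrium.

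One case of this second question goes back to 1992. A single heat-bath sweep of a line graph, started from the empty coloring, is the *randomized greedy* algorithm for online edge coloring. It *fails* if some edge has no available color. Bar-Noy, Motwani and Naor [2] conjectured that $(1+o(1))\Delta$ colors suffice for this algorithm under every fixed order when $\Delta=\omega(\log n)$.

Other online algorithms are now known to achieve $(1+o(1))\Delta$ [3, 4]. For randomized greedy itself, success with $(1+\epsilon)\Delta$ colors is known for trees, and Dudeja, Goswami and Saks [6] proved it for a random order and for $n=O(\Delta)$. We know of no earlier guarantee, for all graphs and orders, with any constant below the trivial value $2$.

### Main Contributions

We find the exact constant. Put
$$L^*=\frac{4\pi}{\sqrt{27}}=2.418\ldots,\qquad \alpha^*=\frac1{1-e^{-L^*}}=1.0977\ldots$$
A *schedule* is an ordering of the edges, chosen before any color is drawn.

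**THEOREM 1.** *For every $\alpha>\alpha^*$ and $\epsilon\in(0,1)$ there is a $C$ with the following property. Let $G$ be a simple graph with $n\ge2$ vertices and maximum degree $\Delta$, and let $k\ge\max\{\alpha\Delta,C\ln n\}$. For every schedule, with probability at least $1-e^{-k/C}$, randomized greedy colors all edges, and every edge $uw$ finds*
$$(1\pm\epsilon)\,\frac{(k-d_u)(k-d_w)}{k}$$
*available colors. Here $d_u$ and $d_w$ count the earlier edges at $u$ and $w$.*

The displayed quantity is the expected number of available colors on a tree. So above the threshold, cycles have no first-order effect on any edge.

**THEOREM 2.** *For every $\alpha<\alpha^*$ there is a $C$ with the following property. If $\Delta\ge C$ and $k\le\alpha\Delta$, then there are a simple bipartite graph, with maximum degree at most $\Delta$ and at most $\Delta^C$ vertices, and a schedule on which randomized greedy fails with probability at least $1-e^{-\Delta}$.*

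Thus the constant $1$ in the conjecture must be replaced by $\alpha^*$, and with that change the conjecture holds. A logarithmic hypothesis is necessary in Theorem 1 [4, Appendix A.2]. We do not treat orders that adapt to the colors drawn. For these, experiments in [4] suggest that a factor of at least $e/(e-1)$ is needed.

### Overview

Errors in local uniformity can be amplified as they pass from vertex to vertex. Tree recurrences that track the worst error stop contracting at $k=\frac e{e-1}\Delta$ [4, 11]. A fixed schedule, however, cannot align the random errors. We therefore track a sum of squares.

We tilt the law of the run exponentially by a statistic of interest, and bound the relative entropy of the tilted law. The key identity compares two runs that differ on one edge. It is a one-edge version of Hayes's posterior calculation [10, Lemma 20]. A potential function then controls how the tilt propagates backward in time.

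The potential argument is in the spirit of Bakry and Émery [1]. Bounding entropy through the drift of a tilted process follows Lehec [13], and the last step is Herbst's argument [12]. Our multiplicative martingales resemble the weights that the algorithms of [3, 4] maintain explicitly.

For Theorem 2 we design a schedule that amplifies the algorithm's own sampling noise. Once the noise is large enough, we finish with a layered amplification of the kind suggested in [4].

### Organization of the Paper

Section 2 states the two results behind Theorem 1, which is deduced in Section 3. Section 4 proves the concentration inequality, and Section 5 supplies the remaining lemmas. Section 6 proves Theorem 2 and can be read on its own.

### The Big Picture

The following calculation is only motivation. Measure time at a vertex so that each free color is used up at rate one. A vertex then lives for time $\ln(k/(k-\Delta))$.

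Let $g_u$ be the sensitivity of a final statistic to one color being free at $u$. While vertices like $u$ are being joined to vertices like $w$, one expects $g_u'=g_w'=g_u+g_w$. Weight each vertex by a function $W$ of its age. If $W'=1-W+W^2$, then
$$\frac d{dt}\Big[e^{-t}\big(W_ug_u^2+W_wg_w^2\big)\Big]=e^{-t}\Big[(g_u+W_wg_w)^2+(g_w+W_ug_u)^2\Big]\ge0 .$$
So early sensitivities are bounded by late ones for as long as a positive solution $W$ exists. That length of time is
$$\int_0^\infty\frac{dW}{1-W+W^2}=\frac{4\pi}{\sqrt{27}}.\tag{1}$$

## 2. MAIN TECHNICAL LEMMAS

**NOTATION 3.** The schedule is $e_1,\dots,e_T$. A *run* is a sequence $\sigma=(\sigma_1,\dots,\sigma_T)$, where $\sigma_t$ is the color of $e_t$, or $\bot$ if none was available. The runs without $\bot$ are exactly the proper edge colorings. A *history* is an initial segment of a run.

After $t$ steps, $d_t(v)$ is the degree of $v$ and $F_t(v)$ is its set of free colors. For $e_t=uw$ put $A_t=F_{t-1}(u)\cap F_{t-1}(w)$ and $\ell_t=|A_t|$.

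In Sections 2–5 we fix $\alpha>\alpha^*$ and define $L<L^*$ by $1/\alpha=1-e^{-L}$. Then
$$\lambda_t(v):=\ln\frac{k}{k-d_t(v)}\le L .$$
We set $z=10^{-3}$ and assume that $k$ is large. Constants in $O(\cdot)$ and $\lesssim$ depend only on $L$.

**DEFINITION 4.** The *hazard* of color $c$ at $v$ is
$$H_t(v,c)=\sum_{s\le t,\ e_s=vw}\frac{\mathbf 1\{c\in F_{s-1}(w)\}}{\max\{\ell_s,zk\}} .$$
A run or history is *$\delta$-good* if, at each of its steps $t$, we have $\ell_t\ge zk$ and $|H_t(v,c)-H_t(v,c')|\le\delta$ for all $v,c,c'$.

Goodness implies local uniformity.

**LEMMA 5.** *Let $0<\delta\le z$, and let $k$ be large in terms of $\delta$.*

*(a) In a $\delta$-good history, $|H_t(v,c)-\lambda_t(v)|\le4\delta$ for all $t,v,c$.*

*(b) Let $e_t=uw$. With probability at least $1-2e^{-\Omega(\delta^2k)}$, either the first $t-1$ steps are not $\delta$-good, or*
$$\big|\ln(\ell_t/k)+\lambda_{t-1}(u)+\lambda_{t-1}(w)\big|\le10\delta .$$
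*The last inequality implies $\ell_t>2zk$.*

The proof is in Section 5.1.

**DEFINITION 6.** Write $\sigma\sim\sigma'$ if $\sigma$ and $\sigma'$ are proper edge colorings that differ on one edge. For $B\ge1$, a function $\Psi$ on runs is *$B$-smooth* if, for every proper $\sigma$,
$$\max_{\sigma'\sim\sigma}|\Psi(\sigma)-\Psi(\sigma')|\le \frac Bk,\qquad\sum_{\sigma'\sim\sigma}(\Psi(\sigma)-\Psi(\sigma'))^2\le B .$$

**THEOREM 7.** *There are $\delta_0,C_0>0$, depending only on $L<L^*$, such that the following holds for $k\ge C_0$. If $\Psi$ is $B$-smooth and vanishes on every run that is not $\delta_0$-good, then*
$$\ln \mathrm E\,e^{\beta(\Psi-\mathrm E\Psi)}\le \frac{C_0B\beta^2}{k}\qquad\text{whenever }|\beta|\le \frac k{C_0B}.$$

The bound has no error term for the probability of a bad run. This lets us use it in an induction over arbitrarily many edges.

## 3. PROOF OF THEOREM 1

Fix $\delta=\min\{\delta_0,z,\epsilon/20\}$. Consider the statistics
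$$H_t(v,c)-H_t(v,c')\quad(v\in e_t),\qquad\qquad 2z-\ell_t/k .$$
There are at most $N=2n^2k^2$ of them. If all are at most $\delta$, the run is $\delta$-good.

**Smoothness.** Each statistic is $O(1)$-smooth. Indeed, recoloring an edge changes $\ell_t$ by at most one, and only if that edge meets $e_t$. There are at most $2k^2$ such recolorings. For $H_t(v,c)$, only three kinds of recoloring matter.

- Recolorings of an edge at $v$ change it by $O(1/k)$. There are at most $k^2$.
- Recolorings of another edge at a neighbor of $v$, from or to $c$, change it by $O(1/k)$. There are at most $2k^2$.
- The remaining recolorings at neighbors of $v$ affect at most two denominators, and change it by $O(1/k^2)$. There are at most $k^3$.

Let $Y^*=k^{-1}\ln\sum_Ye^{kY}$, where $Y$ ranges over the statistics. Then $\max Y\le Y^*\le\max Y+(\ln N)/k$. One recoloring changes each $kY$ by $O(1)$. So the change in $Y^*$ is at most a constant times the average of the changes $|Y(\sigma)-Y(\sigma')|$, taken with weights proportional to $e^{kY(\sigma)}$. By Jensen's inequality, $Y^*$ is $O(1)$-smooth. Hence so is
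$$\Psi_Y=\min\big\{\delta,\ \max\{0,\,Y,\,2Y^*-\delta\}\big\}-\delta .$$
This function vanishes unless the run is $\delta$-good. Theorem 7 and Markov's inequality give
$$\Pr\big(|\Psi_Y-\mathrm E\Psi_Y|>\delta/20\big)\le e^{-c_0k},\tag{2}$$
where $c_0>0$ depends only on $L$ and $\delta$. Choose $C$ so large that $Ne^{-c_0k}\le e^{-c_0k/2}\le0.01$ and $(\ln N)/k\le\delta/10$.

**Induction.** We show by induction on $T$ that
$$\Pr(\max Y>\delta/10)\le Ne^{-c_0k}.\tag{3}$$
There is nothing to prove for $T=0$. Suppose (3) holds for all proper initial segments of the schedule.

By Lemma 5(b), $\Pr(\ell_t>2zk)\ge0.98$ for every $t\le T$. Hazard differences have symmetric distributions, because the colors are exchangeable. So $\Pr(Y\le0)\ge1/2$ for every statistic $Y$.

The last edge changes each hazard by $O(1/k)$. Hence, with probability at least $0.97$, all statistics are at most $\delta/5$, and then $Y^*\le\delta/2$. It follows that $\Pr(\Psi_Y=-\delta)\ge0.47$.

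By (2), this forces $\mathrm E\Psi_Y\le-\delta+\delta/20$. If $Y>\delta/10$ then $\Psi_Y>-\delta+\delta/10$, which by (2) has probability at most $e^{-c_0k}$. A union bound proves (3).

So the run is $\delta$-good except with probability $e^{-c_0k/2}$. Apply Lemma 5(b) to every edge and enlarge $C$. $\square$

## 4. ESTABLISHING CONCENTRATION

### 4.1 Recoloring One Edge

Say that step $t$ *exposes* the pair $a=(v,c)$ if $v\in e_t$, $c\in A_t$ and $\ell_t\ge zk/2$. Define
$$\mu_t(a)=\begin{cases}\mathbf 1\{\sigma_t\ne c\}\,\dfrac{\ell_t}{\ell_t-1}&\text{if step $t$ exposes $a$,}\\[1ex] 1&\text{otherwise,}\end{cases}\qquad M_a(s,t)=\prod_{s<i\le t}\mu_i(a).$$
In $t$, this is a martingale of mean one with values in $\{0\}\cup[1,O(1)]$. For $u\ne w$, the product $M_{(u,c)}M_{(w,c)}$ is a martingale on any time interval that does not contain the edge $uw$. Here we use that $G$ is simple.

Fix $\Psi$ and $\beta$ as in Theorem 7. Put $f=e^{\beta\Psi}$ and $\theta=B|\beta|/k\le1/C_0$. Let $Q$ be the law with density $f/\mathrm Ef$, and write $\mathrm E_t$ for expectation **under $Q$** given the first $t$ steps.

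Under $Q$, step $t$ picks $c\in A_t$ with some probability $q_t(c)/\ell_t$. The vector $x_t=q_t-1\in\mathbb R^{A_t}$ is the *tilt*, and $|x_t|$ is its Euclidean norm. Call a history *live* if it has a $\delta_0$-good completion. After a history that is not live, $f=1$ and all tilts vanish.

For $e_t=uw$, let $\sigma^{t,c}$ be $\sigma$ with $e_t$ recolored $c$, provided both are proper colorings. Otherwise let $\sigma^{t,c}=\sigma$. Put $N_c=M_{(u,c)}(t,T)M_{(w,c)}(t,T)$ and
$$\begin{aligned}
g_t(a)&=1-\mathrm E_tM_a(t,T),\\
h_t(c)&=\mathrm E_t\big[(1-M_{(u,c)}(t,T))(1-M_{(w,c)}(t,T))\big],\\
D_t(c)&=1-\mathrm E_tN_c=g_t(u,c)+g_t(w,c)-h_t(c),\\
r_t(c)&=\mathrm E_t\big[N_c\,\big(1-f(\sigma^{t,c})/f(\sigma)\big)\big].
\end{aligned}$$
Once the first $t-1$ steps are fixed, a superscript $b$ denotes the value taken when $\sigma_t=b$.

**LEMMA 8.** *After any history of length $t-1$, and for distinct $b,c\in A_t$,*
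$$q_t(c)\big(1-D_t^c(b)\big)=q_t(b)\big(1-D_t^b(c)-r_t^b(c)\big).\tag{4}$$

PROOF. Condition on the history. Let $\Omega_b$ consist of its proper completions with $\sigma_t=b$ in which $c$ is never used at $u$ or $w$. Define $\Omega_c$ with the two colors exchanged. Then $\sigma\mapsto\sigma'=\sigma^{t,c}$ is a bijection from $\Omega_b$ to $\Omega_c$.

Suppose that at least one of $\sigma,\sigma'$ is $\delta_0$-good. Then all lists in both have size at least $zk-1$. Their lists differ only at later edges $e_s$ meeting $u$ or $w$. At such an edge, the set $A_s\setminus\{b,c\}$ is the same in both runs. In either run, the probability $1/\ell_s$ times the corresponding factor of $N_c$ or $N_b$ equals $1/|A_s\setminus\{b,c\}|$. Therefore
$$\Pr(\sigma\mid\sigma_t=b)\,N_c(\sigma)=\Pr(\sigma'\mid\sigma_t=c)\,N_b(\sigma').$$

The function $f-1$ vanishes off the good runs. A good run with $\sigma_t=b$ and $N_c\ne0$ lies in $\Omega_b$, and likewise with $b,c$ exchanged. Also $N_b$ and $N_c$ have conditional mean one. Hence
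$$\mathrm E[N_cf\mid\sigma_t=b]-\mathrm E[N_bf\mid\sigma_t=c]=\mathrm E\big[N_c\,(f(\sigma)-f(\sigma^{t,c}))\mid\sigma_t=b\big].$$
Dividing by the mean of $f$ given the history yields (4). $\square$

Since $q_t$ has average one, summing (4) over $b$ gives
$$x_t(c)=\frac1{\ell_t}\sum_{b\ne c}\Big(q_t(c)D_t^c(b)-q_t(b)D_t^b(c)-q_t(b)r_t^b(c)\Big).\tag{5}$$

### 4.2 Proof of Theorem 7

For $a=(v,c)$ let $\xi_t(a)=1-\mathrm E_{t-1}\mu_t(a)$. This equals $x_t(c)/(\ell_t-1)$ if step $t$ exposes $a$, and is zero otherwise. Define
$$\tau_t(a)=\sum_{s>t}\mathrm E_t|\xi_s(a)|,\qquad K_t=\frac1k\sum_{s>t}\mathrm E_t|x_s|^2 .$$
Summing the $Q$-drifts of $M_a$ and of $(1-M_{(u,c)})(1-M_{(w,c)})$ gives
$$|g_t(a)|\lesssim\tau_t(a),\qquad|h_t(c)|\lesssim\tau_t(u,c)+\tau_t(w,c).\tag{6}$$
Each vertex lies in at most $k$ edges, so by Cauchy–Schwarz,
$$\sum_a\tau_t(a)^2\le k\sum_a\sum_{s>t}\mathrm E_t\,\xi_s(a)^2\lesssim K_t .\tag{7}$$
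Smoothness of $\Psi$ gives
$$|r_t(c)|\lesssim\theta,\qquad\sum_{s>t}\sum_c\mathrm E_t\,r_s(c)^2\lesssim B\beta^2.\tag{8}$$

Call step $t$ *$\eta$-tame* if $|x_t(c)|\le\eta$ and $|g_t(a)|\le\eta$ for all $c$, all $a$ and all histories. The next two lemmas are proved in Section 5.

**LEMMA 9.** *If $\delta_0$ and $\eta$ are small enough in terms of $L$, and all steps after $t$ are $\eta$-tame, then*
$$K_t\lesssim\frac1k\sum_{s>t}\sum_c\mathrm E_t\big[h_s(c)^2+r_s(c)^2\big].$$

**LEMMA 10.** *If $\eta\le1$ and all steps after $t$ are $\eta$-tame, then*
$$\sum_{s>t}\sum_c\mathrm E_t\,h_s(c)^2\lesssim(1+\eta^2k)K_t .$$

Fix $\delta_0$ and $\eta$ small enough that Lemma 9 applies and its $h$-term can be absorbed on the left using Lemma 10. By (8), if all steps after $t$ are tame, then on every history
$$K_t\lesssim B\beta^2/k\le\theta^2k.\tag{9}$$

It remains to prove that all steps are tame. By (4), (6) and (8), there is a constant $\kappa>0$ such that step $s$ is tame whenever $\theta\le\kappa$ and $\tau_s\le\kappa$ everywhere. We prove $\tau_t\le\kappa$ by backward induction, starting from $\tau_T=0$.

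Suppose the bound holds for all $s>t$. Then (9) holds at time $t$ and at all later times. Apply (5) at a step $s>t$, with $e_s=uw$. By (6), (7) and (9),
$$\frac1{\ell_s}\sum_b|D_s^c(b)|\lesssim\Big(\frac1k\sum_a\tau^c_s(a)^2\Big)^{1/2}\lesssim\theta .$$
The other two sums in (5) are averages under $Q$. Hence
$$|x_s(c)|\lesssim\theta+\mathrm E_{s-1}\big[\tau_s(u,c)+\tau_s(w,c)\big].$$

Now fix $a=(u,c)$. Let the edges at $u$ after time $t$ be $uw_1,uw_2,\dots$, at times $s_1<s_2<\cdots$. Put $p_j=\sum_{i\ge j}\mathrm E_t|\xi_{s_i}(a)|$, so that $p_1=\tau_t(a)$. The last display gives
$$p_j\le\big(1+O(1/k)\big)p_{j+1}+O(1/k)\big(\theta+\tau_t(w_j,c)\big).$$
The $w_j$ are distinct, so (7) and (9) give $\sum_j\tau_t(w_j,c)\lesssim\theta k$. Iterating at most $k$ times, we obtain $\tau_t(a)\lesssim\theta$. This is at most $\kappa$ if $C_0$ is large, which completes the induction.

Finally, let $\Lambda(\beta)=\ln\mathrm Ee^{\beta\Psi}$. The relative entropy of $Q$ with respect to the original law is $\beta\Lambda'(\beta)-\Lambda(\beta)$. By the chain rule and $\ln q\le q-1$, it is at most
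$$\sum_t\mathrm E_0\big[|x_t|^2/\ell_t\big]\lesssim K_0\lesssim B\beta^2/k .$$
Thus $(\Lambda(\beta)/\beta)'\lesssim B/k$. Integrating from $\beta=0$ proves the theorem. $\square$

## 5. TECHNICAL LEMMAS

### 5.1 Proof of Lemma 5

(a) Let $\bar H$ be the mean of $H(v,\cdot)$ over the colors currently free at $v$. Suppose $v$ has degree $j$ and receives an edge. The sum of the hazards of its $k-j$ free colors rises by exactly one. Removing the chosen color then moves the mean by at most $\delta/(k-j-1)$. Summing over $j$ gives $|\bar H-\lambda_t(v)|\le\delta L+O(1/k)$. Every hazard at $v$ is within $\delta$ of $\bar H$, and $L<2.5$.

(b) For $s<t$, the sum $Z_s=\sum_cM_{(u,c)}(0,s)M_{(w,c)}(0,s)$ is a martingale starting at $k$. It moves only at the at most $2k$ edges meeting $u$ or $w$, and by $O(1)$ each time. By Azuma's inequality, $|Z_{t-1}-k|\le\delta k$ with the stated probability.

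On a good history, the term of $Z_{t-1}$ for color $c$ is
$$\mathbf 1\{c\in A_t\}\exp\big(H_{t-1}(u,c)+H_{t-1}(w,c)+O(1/k)\big).$$
Now apply (a). The final assertion holds because $e^{-2L^*-10z}>2z$. $\square$

### 5.2 Proof of Lemma 9

This is where $L<L^*$ is essential. By (1), for small $\gamma>0$ the solution of
$$W'=1+\gamma-W+W^2,\qquad W(0)=\gamma,$$
is finite slightly beyond $L$. Fix such a $\gamma$, and take $\delta_0$ small enough that $W$ is finite on $[0,L+5\delta_0]$. Extend $W$ as a constant after that point. Note that $W\ge\gamma$. Define
$$\Phi_t=\sum_v\sum_{c\in F_t(v)}W(H_t(v,c))\,g_t(v,c)^2,\qquad R_t=\sum_c\mathrm E_{t-1}\big[h_t(c)^2+r_t(c)^2\big].$$
We show that every tame step satisfies
$$\mathrm E_{t-1}\Phi_t-\Phi_{t-1}\ \ge\ \big(c_1|x_t|^2-C_1R_t\big)/k\tag{10}$$
for constants $c_1,C_1>0$. The lemma follows by summing, because $\Phi\ge0$ and $\Phi_T=0$.

If the history before step $t$ is not live, then $\Phi_{t-1}$, $\Phi_t$ and $x_t$ vanish. So assume it is live. Write $e_t=uw$, and drop the subscript $t$ from $A,\ell,q,x,D,r,R$.

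A free pair that is not exposed stays free and keeps its hazard, and $g_{t-1}=\mathrm E_{t-1}g_t$ for it. By Jensen's inequality, its contribution to (10) is nonnegative.

For $v\in\{u,w\}$ and $c\in A$, put
$$m_v(c)=\mathrm E_{t-1}[g_t(v,c)\mid\sigma_t\ne c],\qquad S=\sum_{v,c}\mathrm E_{t-1}\big[\mathbf 1\{\sigma_t\ne c\}(g_t(v,c)-m_v(c))^2\big].$$
Write $|m|^2=|m_u|^2+|m_w|^2$. Let $\Pi$ be the orthogonal projection of $\mathbb R^A$ onto the vectors with sum zero.

**The tilt.** Write $q(b)D^b(c)=m_u(c)+m_w(c)+\zeta_{bc}$. Since $|q(b)-1|\le\eta$, summing over ordered pairs gives
$$\frac1\ell\sum_{b\ne c}\zeta_{bc}^2\lesssim\eta^2|m|^2+S+R .$$
Substitute in (5) and use Cauchy–Schwarz. We obtain
$$x=-\Pi(m_u+m_w)+\omega,\qquad|\omega|^2\lesssim\eta^2|m|^2+S+R.\tag{11}$$

**The potential.** Conditioning on step $t$ gives
$$g_{t-1}(v,c)=m_v(c)+\big(1-m_v(c)\big)\frac{x(c)}{\ell-1}.$$
An exposed pair stays free with probability $1-q(c)/\ell$, and its hazard rises by $1/\ell$. Let $W_v$ and $W_v'$ be the values of $W$ and $W'$ at $\lambda_{t-1}(v)$. By Lemma 5(a) and tameness, the left side of (10) is at least
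$$\frac1\ell\Big[\sum_v\big((W_v'-W_v)|m_v|^2-2W_v\langle m_v,x\rangle\big)-O\big(\delta_0+\eta+\tfrac1k\big)\big(|m|^2+|x|^2\big)\Big]+\gamma S .$$

We have $W'-W=(1-W)^2+\gamma$ and $|m_v|\ge|\Pi m_v|$. So by (11), the sum over $v$ is at least
$$\gamma|m|^2+|\Pi m_u+W_w\Pi m_w|^2+|\Pi m_w+W_u\Pi m_u|^2-O(|m||\omega|).$$
Discard the two middle squares, and bound the last term by $\gamma|m|^2/4+O(|\omega|^2)$. For small $\delta_0,\eta$ and large $k$, the left side of (10) is then at least
$$\frac1\ell\Big[\frac\gamma2|m|^2-O(S+R)\Big]+\gamma S\ \ge\ \frac1\ell\Big[\frac\gamma2\big(|m|^2+S\big)-O(R)\Big].$$
By (11), $|x|^2\lesssim|m|^2+S+R$. Since $zk\le\ell\le k$, this proves (10). $\square$

### 5.3 Proof of Lemma 10

Fix $a=(u,c)$. Let the edges at $u$ after time $t$ be $uw_j$, at times $s_j$, and put $a_j=(w_j,c)$. No step after $s_j$ exposes both $a$ and $a_j$. So $h_{s_j}(c)$ is the sum of
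$$\vartheta_j=\mathrm E_{s_j}\sum_{s>s_j}\xi_s(a)\,M_a(s_j,s-1)\big(1-M_{a_j}(s_j,s-1)\big)$$
and the same expression with $a$ and $a_j$ exchanged. It suffices to bound the sum over $a$ of $\Theta_a=\sum_j\mathrm E_t\vartheta_j^2$.

Let $\vartheta_j'=\vartheta_j/M_a(t,s_j)$. If the denominator vanishes then so does $\vartheta_j$, and we set $\vartheta_j'=0$. In all cases $|\vartheta_j'|\le|\vartheta_j|$. Put
$$U_s=\sum_{j:\,s_j\le s}\vartheta_j'\big(1-M_{a_j}(s_j,s)\big).$$
Expanding one factor of each $\vartheta_j^2$ gives
$$\Theta_a=\sum_{s>t}\mathrm E_t\big[\xi_s(a)M_a(t,s-1)U_{s-1}\big].\tag{12}$$

By tameness, the accumulated $Q$-drift of $U$ is $O(\eta\sum_j|\vartheta_j|)$. Its mean square is therefore $O(\eta^2k\,\Theta_a)$.

Each step exposes at most two of the $a_j$, and each $a_j$ is exposed at most $k$ times. An exposure of $a_j$ contributes $O(\vartheta_j^2/k)$ to the conditional variance of the increment of $U$. So the martingale part of $U$ has mean square $O(\Theta_a)$.

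Hence $\mathrm E_tU_s^2\lesssim(1+\eta^2k)\Theta_a$ for all $s$. The sum in (12) has at most $k$ nonzero terms, so Cauchy–Schwarz gives
$$\Theta_a\lesssim(1+\eta^2k)\,k\sum_{s>t}\mathrm E_t\,\xi_s(a)^2 .$$
Sum over $a$ and use (7). $\square$

## 6. REACHING THE THRESHOLD FROM BELOW

We now prove Theorem 2. A star handles $k<\Delta$, so assume $\Delta\le k\le\alpha\Delta$, with $\alpha<\alpha^*$ fixed and $k\to\infty$. Notation in this section is local, and implied constants may depend on the fixed parameters. We build a random graph and schedule without looking at the colors, and fix one outcome at the end.

### 6.1 Joining Blocks

Give every vertex $k$ *slots*. A *block* is a set of between $k^5$ and $k^{O(1)}$ vertices. To *join* blocks $X$ and $Y$ at rate $\rho(t)$, run a Poisson process of that rate. At each of its points, use up a uniformly random unused slot in each block, and add the edge between the two owners. If they are already adjacent, call the point a *repeat* and give each of them a pendant edge instead. We may also join $X$ to *leaves*, meaning that every edge goes to a new vertex.

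We use $O(\log k)$ blocks. Each has one partner at a time, for a bounded total time. We will always have $\nu_X:=\rho/(k|X|)\le1$, and $f_X:=1-\int\nu_X$ will be bounded away from zero.

Let $\chi_u$ be the indicator vector of the free colors at $u$, and let $\chi_u(S)=\prod_{c\in S}\chi_u(c)$. Inner products are averages over the $k$ colors. The symbols $\mathrm E_u$ and $\mathrm E_w$ denote averages over a block $X$ and its partner $Y$. Put
$$a_u=\langle\chi_u,1\rangle,\qquad y_{uw}=\langle\chi_u,\chi_w\rangle,\qquad p_X(S)=\mathrm E_u\chi_u(S),\qquad\varphi_X(c)=p_X(\{c\}).$$
Until the first failure, $ka_u$ is the number of unused slots at $u$. So $p_X(S)$ has drift
$$-\frac{\nu_X}{\mathrm E_ua_u\,\mathrm E_wa_w}\sum_{c\in S}\mathrm E_{u,w}\Big[\chi_u(S)\chi_w(c)\frac{a_ua_w}{y_{uw}}\Big]+O\Big(\frac{k^2}{|Y|}\Big).\tag{13}$$
Terms with $y_{uw}=0$ are read as zero. The error accounts for repeats, and is absent for leaves.

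With probability $1-k^{-\omega(1)}$, the following hold at all times.

**(F1)** Each vertex of each block $X$ has a fraction $f_X\pm k^{-1/3}$ of its slots unused.

**(F2)** For all $S$ of bounded size, the martingale part of $p_X(S)$ is at most $|X|^{-1/2}\ln k$ in absolute value.

For (F1), the used slots form a uniformly random set of Poisson size. For (F2), $p_X(S)$ makes at most $|X|$ jumps, each of size $-1/|X|$, so Freedman's inequality [9] applies. In the analysis we stop at the first failure or the first violation of these facts.

The next lemma says that a block is well described by its profile $\varphi_X$. Let
$$\kappa_X=\max_{v\in[-1,1]^k}\mathrm{Var}_u\langle\chi_u,v\rangle .$$

**LEMMA 11.** *Fix $z>0$, and let $\beta(t)$ be the fraction of pairs $(u,w)\in X\times Y$ with $y_{uw}<z$. Then*
$$\kappa_X(t)\lesssim k^{-1/3}+\int^t\beta ,$$
*where the integral runs over the life of $X$. The constant depends only on $z$ and the bounds on lifetimes and on the $f$'s.*

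PROOF. Let $\pi_u(c)=\mathrm E_w[\chi_w(c)/\max\{y_{uw},z\}]$. For $|S|\le2$, replace (13) by $-\nu_X\sum_{c\in S}\mathrm E_u[\chi_u(S)\pi_u(c)]$. The average over $c$ of $\chi_u(c)\chi_w(c)/y_{uw}$ is at most one. So the absolute error of this replacement, averaged over $S$, is $O(k^{-1/3}+\beta)$.

Apply this and (F2) to the covariances $p_X(\{b,c\})-\varphi_X(b)\varphi_X(c)$. The diagonal $b=c$ contributes only $O(1/k)$. Uniformly in $v$, we get
$$\mathrm{Var}_u\langle\chi_u,v\rangle=-2\int^t\nu_X\,\mathrm{Cov}_u\big(\langle\chi_u\pi_u,v\rangle,\langle\chi_u,v\rangle\big)+O\Big(k^{-1/3}+\int^t\beta\Big).$$
Now
$$\langle\chi_u\pi_u,v\rangle=\mathrm E_w\frac{\langle\chi_u,v\chi_w\rangle}{\max\{\langle\chi_u,\chi_w\rangle,z\}} .$$
For each $w$, the fraction is a Lipschitz function of two statistics of $u$, each of variance at most $\kappa_X$. So the covariance is $O(\kappa_X)$, and Gronwall's inequality finishes the proof. $\square$

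### 6.2 Amplifying the Noise

For an integer $q\ge3$, put $\theta=2\pi/(3(2q-1))$. Define $h>0$ and $L$ by
$$\tan\theta=\frac{\sqrt3\sinh h}{2\cosh h+\sinh h},\qquad L=2qh .$$
As $q\to\infty$ we have $h\sim2\theta/\sqrt3$, and so $L\to L^*$. Fix $q$ with $2<L<3$ and $1-e^{-L}<1/\alpha$.

Define a linear map $\mathsf M$ on vectors $(v_1,\dots,v_{2q-1})$, with the convention $v_0=0$, by
$$(\mathsf Mv)_{i+1}=v_i\cosh h+v_{2q-1-i}\sinh h\qquad(0\le i\le2q-2).$$
Its matrix is nonnegative. It is primitive, since it has the cycle $1\to2\to\dots\to2q-1\to1$ and a loop at $q$. Because $(2q-1)\theta=2\pi/3$, the positive vector $v_i=\sin i\theta$ is an eigenvector. Its eigenvalue $e^{gh}$ satisfies
$$e^{2gh}=\big(\cosh h+\tfrac12\sinh h\big)^2+\tfrac34\sinh^2h=\frac{3e^{2h}+e^{-2h}}4>e^{h}.$$
Thus $g>1/2$. By the Perron–Frobenius theorem, all entries of $\mathsf M^j$ are $\Theta(e^{ghj})$ for large $j$.

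**The schedule.** Fix an integer $K$ with $K(1-\frac1{2g})\ge7$, and put $m=k^K$ and $N(t)=me^{-t}$. For $i\ge0$, the block $X_i$ has $\lceil me^{-ih}\rceil$ vertices and is *active* during $[ih,ih+L)$.

In the period $[jh,(j+1)h)$, join $X_{j-i}$ to $X_{j-(2q-1-i)}$ at rate $kN(t)$, for each $0\le i<q$. A partner with negative index is replaced by leaves, and a pair with two negative indices is skipped. Partners have opposite parity, so the graph is bipartite. While $X_i$ is active, $f_{X_i}=e^{-(t-ih)}+O(k^{-5})$.

Let $\epsilon\in(0,1/50)$, to be chosen in Section 6.3, and put
$$s(t)=m^{-1/2}e^{gt}\ \ge\ N(t)^{-1/2},\qquad z=\tfrac12\exp(-4Le^L).$$
Stop at the first multiple $T$ of $h$ with $s(T)\ge k^{-\epsilon}$. Then $T=O(\log k)$ and $N(T)\ge k^6$.

**LEMMA 12.** *With probability $1-o(1)$, all overlaps $y_{uw}$ remain at least $z$ up to time $T$, and the block $X$ of age $h$ at time $T$ has color sets $P,Q$ of size $\lfloor0.4k\rfloor$ with*
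$$\min_P\varphi_X\ge(1+k^{-2\epsilon})\max_Q\varphi_X .$$

PROOF. Let $\delta_j(t)$ be the maximum of $|p_X(S)-p_X(S')|$ over active blocks $X$ and sets with $|S|=|S'|\le j$. We also stop if an overlap falls below $z$, or if $\delta_1>s\ln^2k$. Steps 1 and 3 show that both events are unlikely.

*Step 1: overlaps.* Before stopping, Lemma 11 gives $\kappa_X\lesssim k^{-1/3}$, and $\varphi_X(c)=f_X+O(k^{-\epsilon/2})$. So for any active blocks $X,Y$, possibly equal, and every $u\in X$,
$$\mathrm E_w|y_{uw}-f_Xf_Y|\lesssim k^{-\epsilon/2}.\tag{14}$$
Since $y_{uw}\ge z$, this gives $\mathrm E_w[1/y_{uw}]=(1+o(1))/(f_Xf_Y)$. Hence an active vertex loses each free color at rate at most $2e^L$.

The number of colors free at both of two given vertices therefore dominates a linear death process with survival probability $\exp(-4Le^L)=2z$. By Chernoff's bound, the probability that some overlap falls below $z$ is $e^{-\Omega(k)}$.

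*Step 2: nonlinear terms.* Put $r_u=\chi_u/a_u-1$ and $\varepsilon_{uw}=\langle r_u,r_w\rangle$. With $J=2K$,
$$\frac{a_ua_w}{y_{uw}}=\frac1{1+\varepsilon_{uw}}=1+\sum_{i=1}^{J-1}(-\varepsilon_{uw})^i+O(\varepsilon_{uw}^J).$$
For $1\le i\le J$ and $|S|,|S'|\le j$, we have
$$\mathrm E_{u,w}\big[\chi_u(S)\chi_w(S')\varepsilon_{uw}^i\big]=k^{-i}\sum_{b\in[k]^i}\mathrm E_u\Big[\chi_u(S)\prod_lr_u(b_l)\Big]\,\mathrm E_w\Big[\chi_w(S')\prod_lr_w(b_l)\Big].\tag{15}$$
We claim that permuting the colors in one of the two blocks changes (15) by $O(k^{-\epsilon/4}\delta_{j'}+k^{-K})$, where $j'=j+J(3K+1)$.

Suppose the block is $X$. By (F1) and Taylor's theorem, $1/a_u$ is within $O(k^{-K})$ of a polynomial of degree $3K$ in $a_u$ with bounded coefficients. Also, $a_u$ is an average of indicators. So, up to $O(k^{-K})$, each first factor in (15) is a combination of values $p_X(S'')$ with $|S''|\le j'$ and bounded total absolute coefficient. It therefore changes by $O(\delta_{j'}+k^{-K})$. The mean square of the second factor over $b$ is at most $\mathrm E_{w,w'}|\varepsilon_{ww'}|^i$, which is $O(k^{-\epsilon/2})$ by (14). This proves the claim.

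Apply the claim with $S=S'=\emptyset$, $i=J$ and a uniformly random permutation. After the permutation, the overlap is hypergeometric, and $\varepsilon$ has $J$th moment $O(k^{-J/2})$. So the remainder satisfies $\mathrm E_{u,w}\varepsilon_{uw}^J\lesssim k^{-\epsilon/4}\delta_{j'}+k^{-K}$ as well.

Now compare (13) for two sets $S,S'$ of equal size at most $j$, by permuting the colors in one block and then in the other. The drift of $p_X(S)-p_X(S')$ is
$$-\frac{1+O(k^{-1/3})}{f_Y}\Big[p_X(S)\sum_{c\in S}\varphi_Y(c)-p_X(S')\sum_{c\in S'}\varphi_Y(c)\Big]+O\big(k^{-\epsilon/4}\delta_{j'}+s/k\big).\tag{16}$$
This difference is zero when $X$ becomes active. Let $d_j$ be the supremum of $\delta_j/s$ before stopping. Gronwall's inequality over the life of $X$, together with (F2), gives
$$d_j\lesssim\ln^2k+k^{-\epsilon/4}d_{j'} .$$
Trivially $d_j\le k^{K/2}$ for every $j$. A bounded number of iterations therefore shows that $d_j\lesssim\ln^2k$ for each fixed $j$.

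*Step 3: the linear system.* Fix colors $c\ne c'$, and put
$$V_{X_i}=(-1)^ie^{t-ih}\big(\varphi_{X_i}(c)-\varphi_{X_i}(c')\big).$$
For partners $X,Y$, equation (16) becomes
$$dV_X=\big(V_Y+O(k^{-\epsilon/5}s)\big)\,dt+d(\text{martingale}),$$
with $V_Y=0$ for leaves. Without the error and the noise, a period with no leaves acts by $\mathsf M$ on the blocks listed by age. So the linear system grows by a factor $O(e^{gt})$ in time $t$.

By variation of constants, the errors contribute $O(k^{-\epsilon/5}Ts(t))=o(s(t))$. By (F2), the noise contributes at most a constant times
$$\sum_{jh\le t}e^{g(t-jh)}N(jh)^{-1/2}\ln k\lesssim s(t)\ln k ,$$
where we used $g>1/2$. So $\delta_1\lesssim s\ln k$, and the bound on $\delta_1$ is never the reason for stopping.

*Step 4: the noise does not cancel.* Let $X$ have age $h$ at time $T$. By Step 3, $V_X(T)/s(T)$ is within $o(1)$ of a martingale, namely the integral of the noise against a deterministic kernel.

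The jumps of this martingale at time $t$ are $O(m^{1/2}e^{-gt}/N(t))=o(1)$. By Step 1, each pair of partners receives edges of color $c$, and edges of color $c'$, at rate $(1+o(1))N(t)$. So the predictable variance is $\sigma_k^2+o(1)$, where $\sigma_k^2$ is deterministic and
$$\sigma_k^2\lesssim\int_0^\infty e^{-(2g-1)t}\,dt<\infty .$$

To bound $\sigma_k^2$ from below, consider the youngest and oldest blocks in period $2q$. An edge of color $c$ between them changes their $V$'s by asymptotically opposite amounts of order $1/m$. At the end of the period the old block retires, and the young one retains a change of order $1/m$. By Perron–Frobenius, the effect on $V_X(T)$ has order $e^{gT}/m$. These edges occur at rate $\Theta(m)$, so $\sigma_k^2=\Omega(1)$.

A martingale whose jumps tend uniformly to zero, and whose predictable variance tends to one in probability, is asymptotically standard normal [8, Theorem 7.1.4]. Hence
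$$\Pr\big(|\varphi_X(c)-\varphi_X(c')|\le k^{-2\epsilon}\big)=o(1).$$
By Markov's inequality, with probability $1-o(1)$ fewer than one percent of the color pairs are this close. Sort the colors by $\varphi_X$. The middle fifth must then span a range greater than $k^{-2\epsilon}$. Take $P$ and $Q$ to be the top and bottom $\lfloor0.4k\rfloor$ colors. $\square$

### 6.3 Proof of Theorem 2

Let $Y_0$ be the block from Lemma 12, and let $I=\lceil10\epsilon\ln k\rceil$. For $1\le i\le I$, take a new block $Y_i$ of size $\lceil|Y_{i-1}|/100\rceil\ge k^5$. In *phase $i$*, join $Y_{i-1}$ to $Y_i$ at rate $k|Y_i|$ for time $0.9$.

During a phase, write $\varphi$ and $\psi$ for the profiles of the old and new blocks. The quantity $Z(t)=\langle\varphi,\psi\rangle$ is nonincreasing. The phase *collapses* if it ends with $Z<2z$.

**LEMMA 13.** *If $\epsilon$ is small enough, then with probability $1-o(1)$ some edge fails or some phase collapses.*

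PROOF. Assume (F1), (F2) and the conclusion of Lemma 12. Suppose that there is no failure and no collapse.

Over a random pair from the two current blocks, $y_{uw}$ has mean $Z\ge2z$. Its variance is at most the sum $\kappa$ of their two $\kappa$'s. So $\beta\lesssim\kappa$ by Chebyshev's inequality. Lemma 11 and Gronwall's inequality give $\kappa\lesssim k^{-1/3}e^{O(I)}$, with constants independent of $\epsilon$. Choose $\epsilon$ so small that $\kappa\lesssim k^{-1/4}$.

Then $\mathrm E_{u,w}|1-y_{uw}/Z|\lesssim k^{-1/8}$. By (13), the drifts of $\varphi(c)$ and $\psi(c)$ are
$$-\nu\,\varphi(c)\psi(c)/Z\qquad\text{and}\qquad-\varphi(c)\psi(c)/Z,\tag{17}$$
where $\nu=|Y_i|/|Y_{i-1}|$, up to errors whose mean absolute value over $c$ is $O(k^{-1/8})$. All but $o(k)$ colors have integrated error at most $k^{-1/16}$ in every phase. Delete the other colors from $P$ and $Q$. Each set retains at least $0.39k$ colors.

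In a given phase, solve the differential equations (17), using the actual function $Z(t)$, from the initial values $(\varphi,\psi)=(a,1)$. Let $\Gamma(a)$ be the final value of $\psi$. Then $\Gamma(a)\ge e^{-1/z}$ for $a\in[0,1]$. By (F2) and Gronwall's inequality, every remaining color satisfies
$$\ln\psi_{\rm end}(c)=\ln\Gamma(\varphi_{\rm start}(c))+O(k^{-1/16}).$$

Along a solution, $\varphi=a-\nu(1-\psi)$, so $\psi(t)$ is decreasing in $a$. Hence $\varphi(t)/a=\exp(-\nu\int\psi/Z)$ is increasing in $a$. Since $-\ln\Gamma(a)=\int\varphi/Z$, we conclude that $\Gamma(ra)\le\Gamma(a)^r$ for $r\ge1$.

At the start of the phase, let $a=\max_Q\varphi$ and $r=\min_P\varphi/a$. At its end, $\psi\ge\Gamma(a)-o(1)$ on $Q$, while the mean of $\psi$ is $0.1+o(1)$. Therefore $\Gamma(a)<0.26$. The new ratio $r'=\min_Q\psi/\max_P\psi$ then satisfies
$$\ln r'\ge(r-1)\ln\frac1{0.26}-O(k^{-1/16})\ge1.3\ln r ,$$
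because $r-1\ge k^{-2\epsilon}$ and $2\epsilon<1/16$.

Exchange $P$ and $Q$ and repeat. After $I$ phases, $\ln r\ge1.3^Ik^{-2\epsilon}/2\to\infty$. This contradicts $\Gamma\ge e^{-1/z}$. $\square$

By Lemma 13, there is an $i\le I$ such that, with probability at least $1/(2I)$, either an edge fails by the end of phase $i$ or that phase collapses. End the construction with phase $i$, prolonged by time $0.005$.

With probability $1-k^{-\omega(1)}$, the prolongation adds at least $0.004k|Y_i|$ edges between $Y_{i-1}$ and $Y_i$. After a collapse, the number of these edges that can be colored is at most
$$\sum_c\min\{|Y_{i-1}|\varphi(c),\ |Y_i|\psi(c)\}\le10|Y_i|\sum_c\sqrt{\varphi(c)\psi(c)}\le10k|Y_i|\sqrt{2z}<0.004k|Y_i| .$$
So some edge fails.

By (F1), every degree is at most $(\max\{1-e^{-L},0.9091\}+o(1))k$. This is less than $k/\alpha\le\Delta$, by the choice of $L$ and because $1/\alpha^*>0.91$.

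The graph and schedule were generated without reference to the colors. So some outcome respects the degree bound and has failure probability $\Omega(1/\log k)$. It is simple and bipartite, and has $k^{O(1)}$ vertices. On $k^2$ disjoint copies of it, the algorithm fails with probability at least $1-e^{-\Delta}$. $\square$

## 7. REFERENCES

[1] D. Bakry and M. Émery. Diffusions hypercontractives. In *Séminaire de Probabilités XIX*, pages 177–206. Springer, 1985.

[2] A. Bar-Noy, R. Motwani, and J. Naor. The greedy algorithm is optimal for on-line edge coloring. *Information Processing Letters*, 44:251–253, 1992.

[3] J. Blikstad, O. Svensson, R. Vintan, and D. Wajc. Online edge coloring is (nearly) as easy as offline. In *Proceedings of STOC*, 2024.

[4] J. Blikstad, O. Svensson, R. Vintan, and D. Wajc. Online edge coloring: sharp thresholds. arXiv:2507.21560, 2025.

[5] X. Chen and K. Liu. A spectral local-to-global principle for spin systems on graphs with girth at least five. arXiv:2608.25491, 2026.

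[6] A. Dudeja, R. Goswami, and M. Saks. Randomized greedy online edge coloring succeeds for dense and randomly-ordered graphs. arXiv:2406.13000, 2024.

[7] M. Dyer and A. Frieze. Randomly colouring graphs with lower bounds on girth and maximum degree. In *Proceedings of FOCS*, pages 579–587, 2001.

[8] S. Ethier and T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[9] D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

[10] T. P. Hayes. Randomly coloring graphs of girth at least five. In *Proceedings of STOC*, 2003.

[11] J. Kulkarni, Y. P. Liu, A. Sah, M. Sawhney, and J. Tarnawski. Online edge coloring via tree recurrences and correlation decay. In *Proceedings of STOC*, 2022.

[12] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[13] J. Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49:885–899, 2013.

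[14] C. Mizgerd. The Glauber dynamics mixes rapidly on $(\Delta+2)$-colorings. arXiv:2612.51126.
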